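# APPROXIMATE MINIMAX REGRET IN FINITE DYNAMIC PROGRAMS ON SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

We study the selection of a deterministic strategy of least maximum regret in a finite state, finite action dynamic program on a scenario tree. Rewards are affine in imprecisely known parameters. One parameter, of fixed dimension, may be common to all nodes. The others may have any dimension, belong to single nodes, and range independently over polytopes. For a program of size $n$ with a fixed number $K$ of stages, we come within a factor $1+\varepsilon$ of the minimax regret in time $\exp(O((\log n)^K))$, times a polynomial in the input length. Under the exponential time hypothesis, the exponent $K$ cannot be lowered for any $K\ge2$. This is so even for the factor $2-\varepsilon$ and for parameters in boxes, where the factor 2 is attainable in polynomial time. We also allow an arbitrary horizon, provided that there is no common parameter, each scenario has at most a fixed number $q$ of chance moves, and the rewards of deterministic stages lie in independent intervals. The exponent is then at most $q+4$ and, for $q\ge2$ under the same hypothesis, at least $q$.

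---

White and El-Deib (1986) studied dynamic programs whose rewards are affine in a static parameter known only to lie in a set. Their procedures generate every strategy that is optimal for some parameter value. They noted that a decision maker must still choose one strategy, and they solved the maximin version of this problem when a single parameter value is worst for all rewards. A maximin strategy then depends only on that worst value. The usual alternative is to minimize the largest shortfall from the optimal reward function, that is, the maximum *regret*.

Regan and Boutilier (2009) and Xu and Mannor (2009) developed this criterion for Markov decision processes. Exact solution is NP-hard even for shortest paths with interval lengths (Averbakh and Lebedev 2004). The standard guarantee is that a strategy optimal at the center of a symmetric parameter set has at most twice the least regret (Kasperski and Zieliński 2006; Conde 2012). Approximation schemes exist for special structures, such as series-parallel networks (Kasperski and Zieliński 2007), and instance-dependent bounds are available (Gilbert and Spanjaard 2017). A recent preprint (arXiv:2612.24935) proves constant inapproximability factors for the assignment and spanning tree versions. We know of no published guarantee below 2 for the multistage models treated here.

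We determine what it costs to improve on the factor 2. For the model of Section 1, and with all lower bounds conditional on the exponential time hypothesis, we show that:

1. with $K$ stages, every fixed factor above 1 is attainable in time $\exp(O((\log n)^K))$;
2. for each $K\ge 2$, no fixed factor below 2 is attainable with a smaller power of $\log n$;
3. without a common parameter, any number of deterministic stages with independent interval rewards adds only a constant to this power;
4. with one imprecise scalar per stage and an unbounded horizon, no quasi-polynomial algorithm attains a fixed factor below 2, even for deterministic programs.

Thus each stage costs exactly one factor of $\log n$ in the exponent.

Our procedure combines and eliminates lists of substrategies, as the finite horizon procedure of White and El-Deib does, but its elimination rule is different. Several tools are borrowed. Approximating a sum by logarithmically many sampled terms is due to Althöfer (1994) and Lipton, Markakis and Mehta (2003). Enumeration followed by rounding of a linear program appears in the closest string algorithm of Li, Ma and Wang (2002), and we round by the method of Raghavan (1988). Aaronson, Impagliazzo and Moshkovitz (2014) obtained matching bounds near $n^{\log n}$ for free games, the order of our case $K=2$. In our lower bound, a false claim propagates as in the sum-check protocol of Lund et al. (1992).

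Section 1 treats a fixed horizon, and Section 2 describes applications. Long horizons are the subject of Section 3. Section 4 contains the lower bounds, and Section 5 concludes.

## 1. The Fixed Horizon Case

We use the following notation:

- $\mathcal T$ is a finite rooted *scenario tree*, whose nodes are histories of chance outcomes;
- $K$, the number of *stages*, is the largest number of nodes on a path from the root;
- $q$, the number of *chance moves*, is the largest number of nodes with two or more children on such a path;
- $S_\nu$ is the finite state space at node $\nu$, and the root has the single state $i_0$;
- $E_\nu$ is the finite set of state-action pairs $e=(i,a)$ at $\nu$, each state having at least one action;
- $\tau_c:E_\nu\to S_c$ is the transition function to a child $c$ of $\nu$;
- $r_\nu(e,\sigma,\rho_\nu)$ is the reward of $e$, already multiplied by the probability of the history $\nu$.

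A *substrategy* $x$ at $(\nu,i)$ selects one pair at each node of the subtree of $\nu$. It starts in state $i$ and respects the transition functions. Its total reward is $f_x(\sigma,\rho)$. A *strategy* is a substrategy at the root. Strategies are therefore deterministic and parameter independent, and may depend on past outcomes. We assume throughout:

**A1.** Each reward is a rational affine function of $(\sigma,\rho_\nu)$.

**A2.** The parameter set is $\mathcal P=Q\times\prod_\nu P_\nu$. Here $Q\subseteq\mathbf R^N$ is a rational polytope given by its vertex set $V$. Each $P_\nu$ is a nonempty rational polytope of any dimension, given by inequalities.

The case $N=0$ means that there is no common parameter. Let $n=|V|\sum_\nu|E_\nu|\geq2$, and let $L$ be the length of the input. Define

$$R(x)=\max_{(\sigma,\rho)\in\mathcal P}\ \max_y\,[f_y(\sigma,\rho)-f_x(\sigma,\rho)],\qquad R^*=\min_xR(x).$$

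**Proposition 1.** *Assume A1 and A2, and fix $K$, $N$ and $\varepsilon\in(0,1]$. A strategy $x$ with $R(x)\le(1+\varepsilon)R^*$ can be computed deterministically in time $\exp(O((\log n)^K))\,\mathrm{poly}(L)$.*

The proof requires a recursion for regret and three lemmas. For $\sigma\in V$, put

$$\phi^\sigma_\nu(e,e')=\max_{\rho_\nu\in P_\nu}[r_\nu(e',\sigma,\rho_\nu)-r_\nu(e,\sigma,\rho_\nu)].$$

These numbers are found by linear programming, and they satisfy the triangle inequality. The sum $d_\nu(e,e')=\phi^\sigma_\nu(e,e')+\phi^\sigma_\nu(e',e)$ is nonnegative and does not depend on $\sigma$.

The *profile* of a substrategy $x$ at $\nu$ is the vector

$$m_x(\sigma,j)=\max_y\sum_\omega\phi^\sigma_\omega(x_\omega,y_\omega),\qquad \sigma\in V,\ j\in S_\nu,$$

where $y$ ranges over substrategies at $(\nu,j)$ and $\omega$ over the subtree of $\nu$. If $x$ selects $e$ at $\nu$ and continues with substrategies $x_c$, then

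$$m_x(\sigma,j)=\max_{e'=(j,a)}\Big\{\phi^\sigma_\nu(e,e')+\sum_c m_{x_c}(\sigma,\tau_c(e'))\Big\}.\tag{1}$$

By A2, a strategy satisfies $R(x)=\max_{\sigma\in V}m_x(\sigma,i_0)$. Its regret can thus be evaluated in polynomial time.

Profiles may be very large compared with $R^*$. The first lemma isolates a part of them that is small. Write $\operatorname{sp}(u)=\max u-\min u$ for the span of a vector.

**Lemma 1.** *Let $x^0$ be a strategy with positive regret, and scale the rewards so that $(2N+4)R(x^0)=n$. For fixed $N$, one can compute in polynomial time integers $\mu_\nu(e)\ge\max\{1,d_\nu(e,x^0_\nu)\}$ and vectors $v_{\nu,i}$ such that, with $\mu(x)=\sum_\omega\mu_\omega(x_\omega)$:*

*(a) $\operatorname{sp}(m_x-v_{\nu,i})\le\mu(x)$ for every substrategy $x$ at $(\nu,i)$;*

*(b) $\mu(x^*)\le2n$ for every strategy $x^*$ of least regret.*

**Proof.** Fix $\bar\rho\in\prod P_\nu$. By enumeration, choose at most $N+1$ vertices $\sigma_l$ spanning a simplex of largest volume in the affine hull of $Q$. By Cramer's rule, each $\sigma\in V$ is an affine combination $\sum_l\beta_l\sigma_l$ with $|\beta_l|\le1$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

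Let $F^l_\nu(i)$ be the optimal reward from $(\nu,i)$ at the parameter value $(\sigma_l,\bar\rho)$. For $e=(i,a)$, define the loss

$$\ell^l_\nu(e)=F^l_\nu(i)-r_\nu(e,\sigma_l,\bar\rho_\nu)-\sum_cF^l_c(\tau_c(e))\ge0.$$

The losses along a substrategy $x$ at $(\nu,i)$ add up to $F^l_\nu(i)-f_x(\sigma_l,\bar\rho)$. Hence $F_{\nu,i}(\sigma)=\sum_l\beta_lF^l_\nu(i)$ satisfies

$$|F_{\nu,i}(\sigma)-f_x(\sigma,\bar\rho)|\le\sum_l\sum_\omega\ell^l_\omega(x_\omega).\tag{2}$$

Let $x^0$ also denote its restriction to the subtree of $\nu$, and put $C_x(\sigma)=\sum_\omega\phi^\sigma_\omega(x_\omega,x^0_\omega)$. The triangle inequality, applied in both directions at each node, gives

$$-\sum_\omega d_\omega(x_\omega,x^0_\omega)\le m_x(\sigma,j)-m_{x^0}(\sigma,j)-C_x(\sigma)\le0.\tag{3}$$

By A1, $C_x(\sigma)$ differs from $f_{x^0}(\sigma,\bar\rho)-f_x(\sigma,\bar\rho)$ by a number independent of $\sigma$. Set

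$$v_{\nu,i}(\sigma,j)=m_{x^0}(\sigma,j)+f_{x^0}(\sigma,\bar\rho)-F_{\nu,i}(\sigma),$$

$$\mu_\nu(e)=1+\Big\lfloor d_\nu(e,x^0_\nu)+2\sum_l\ell^l_\nu(e)\Big\rfloor.$$

Then (2) and (3) give (a).

Along $x^*$, the terms $d_\nu$ total at most $R^*+R(x^0)$, and the losses for each $l$ total at most $R^*$. There are at most $n$ nodes, so $\mu(x^*)\le n+(2N+4)R(x^0)=2n$. ∎

We call $\mu(x)$ the *mass* of $x$. A list of substrategies at $\nu$ is *$\eta$-complete* if, for each substrategy $x$ at $\nu$ of mass at most $2n$, it contains an $x'$ with the same initial state and

$$m_{x'}\le m_x+\eta\,\mu(x)$$

in every coordinate.

A node may have many children, so we cannot form all combinations of their lists. The next lemma supplies a substitute.

**Lemma 2.** *Suppose we are given at most $n$ sets of options, with $\Lambda$ options in all. Option $o$ has an integer size $b_o\in[1,2n]$ and a rational vector $u_o=\alpha_o\mathbf 1-b_og_o$, where $g_o\in[0,1]^I$ and $|I|\le n$. A selection takes one option from each set. Let $0<\delta<1$ and $s=\lceil16\delta^{-2}\ln 2n\rceil$.*

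*One can list $(n\Lambda)^{O(s)}$ selections, in time $(n\Lambda)^{O(s)}$ times a polynomial in the length of the data, with the following property. For each selection $(o_c)$ of total size $M\le2n$, some listed selection $(o'_c)$ satisfies*

$$\sum_cu_{o'_c}\le\sum_cu_{o_c}+\delta M\mathbf 1.$$

**Proof.** Fix $(o_c)$. Call an option *light* if its size is at most $M/s$, and *heavy* otherwise. Fewer than $s$ of the $o_c$ are heavy. We enumerate them and retain them. If no sets remain, we are done. Below, $c$ ranges over the remaining sets, and $M'=\sum_cb_{o_c}$.

Sample $s$ of the light $o_c$ independently, with probabilities $b_{o_c}/M'$. Let $G$ be $M'$ times the average of the sampled vectors $g$. By Hoeffding's inequality,

$$\Big\|G-\sum_cb_{o_c}g_{o_c}\Big\|_\infty\le\delta M/4\tag{4}$$

fails with probability at most $2ne^{-s\delta^2/8}<1$. We enumerate $M$, $M'$ and the sample as well. This gives $(n\Lambda)^{O(s)}$ guesses, one of which satisfies (4).

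For each guess, solve a linear program whose variables are probability distributions on the light options of the remaining sets:

$$\min\sum_c\mathsf E_c[\alpha]\quad\text{subject to}\quad\sum_c\mathsf E_c[b]\le M,\qquad\sum_c\mathsf E_c[bg]\ge G-\tfrac{\delta M}4\mathbf 1.$$

Infeasible guesses are discarded. For the correct guess, $(o_c)$ is feasible, so the optimal value $\alpha^*$ is at most $\sum_c\alpha_{o_c}$.

Put $\lambda=\delta s/(4M)$ and

$$\Phi=\sum_c\mathsf E_c[\alpha]+\frac1\lambda\ln\sum_{j\in I}e^{\lambda G(j)}\prod_c\mathsf E_c\big[e^{-\lambda bg(j)}\big].$$

A light option has $\lambda b\le\delta/4$, and therefore $e^{-\lambda bg(j)}\le1-\lambda bg(j)+\lambda\delta b/8$. At the solution of the linear program it follows that

$$\Phi\le\alpha^*+\frac{\ln n}\lambda+\frac{\delta M}4+\frac{\delta M}8\le\alpha^*+\frac{5\delta M}8.$$

The function $\Phi$ is concave in each distribution separately. We may thus replace the distributions, one at a time, by single options $o'_c$ without increasing it. Evaluating $\Phi$ only to within $\delta M/(16n)$ adds at most $\delta M/8$ in all. At the end, for every $j$,

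$$\sum_cu_{o'_c}(j)+G(j)\le\Phi\le\sum_c\alpha_{o_c}+\frac{3\delta M}4.$$

Together with (4), this proves the lemma. ∎

**Lemma 3.** *Suppose each child of $\nu$ has an $\eta$-complete list of at most $\Lambda$ members. Then an $(\eta+\delta)$-complete list at $\nu$ with $(n\Lambda)^{O(\delta^{-2}\log n)}$ members can be computed in time $(n\Lambda)^{O(\delta^{-2}\log n)}\mathrm{poly}(L)$.*

**Proof.** Treat each first pair $e\in E_\nu$ separately, and let $I=V\times E_\nu$. An option for child $c$ is a pair $o=(x',b)$, where $x'$ is a listed substrategy starting in $\tau_c(e)$ and $b\in\{1,\dots,2n\}$. With $\Delta=m_{x'}-v_{c,\tau_c(e)}$, define

$$\alpha_o=\max\Delta,\qquad u_o(\sigma,e')=\max\{\Delta(\sigma,\tau_c(e')),\ \alpha_o-b\}.$$

The entries of $u_o$ lie in $[\alpha_o-b,\alpha_o]$, so Lemma 2 applies. For each selection it produces, we list $e$ followed by the selected substrategies.

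Consider $x=(e;(x_c))$ of mass at most $2n$. Let $x'_c$ be the list member that covers $x_c$, and take $o_c=(x'_c,b)$ with $b=\mu(x_c)$. Put $\Delta_c^*=m_{x_c}-v_{c,\tau_c(e)}$. Then $\Delta\le\Delta^*_c+\eta b$, and Lemma 1(a) gives

$$\alpha_{o_c}-b\le\max\Delta^*_c+\eta b-b\le\min\Delta^*_c+\eta b.$$

Hence $u_{o_c}(\sigma,e')\le\Delta^*_c(\sigma,\tau_c(e'))+\eta\mu(x_c)$.

Let $(x''_c)$ be the substrategies in the selection that Lemma 2 provides for $(o_c)$. Every $u_o$ dominates the corresponding entries of its own $\Delta$, and the vectors $v$ cancel. Therefore

$$\sum_cm_{x''_c}(\sigma,\tau_c(e'))\le\sum_cm_{x_c}(\sigma,\tau_c(e'))+(\eta+\delta)\mu(x)$$

for all $(\sigma,e')$. The claim follows from (1). ∎

The lemmas yield the following procedure, in which $\eta=\varepsilon/(16N+32)$.

0. Let $x^0$ be any strategy.
1. If $R(x^0)=0$, return $x^0$. Otherwise apply Lemma 1.
2. List all pairs at each leaf. Apply Lemma 3 with $\delta=\eta/K$, working toward the root, to obtain an $\eta$-complete list there.
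3. Let $x^1$ be a member of this list having least regret.
4. If $R(x^1)\ge R(x^0)/2$, return $x^1$. Otherwise set $x^0=x^1$ and go to Step 1.

**Proof of Proposition 1.** By Lemma 1(b) and completeness,

$$R(x^1)\le R^*+2n\eta=R^*+\varepsilon R(x^0)/4.$$

If Step 4 returns $x^1$, then $R(x^1)\le R^*+\varepsilon R(x^1)/2$, so $R(x^1)\le(1+\varepsilon)R^*$.

Every other pass halves the regret. In the original scale, all regrets are sums of at most $n$ of the numbers $\phi$, and these have a common denominator of polynomial length. There are therefore $\mathrm{poly}(L)$ passes.

The lists at the leaves have at most $n$ members. Each of the $K-1$ higher levels multiplies the bound on the logarithm of the list size by $O(\log n)$. The time bound follows. ∎

## 2. Examples

**Decision Analysis.** In a decision tree, let $\nu$ be the sequence of outcomes observed so far, and let the state be the sequence of actions taken. Outcomes that cannot follow a given action sequence lead to a null state with zero reward. The reward at a terminal node is its utility times its probability, so probabilities may depend on actions.

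Assumption A2 permits arbitrary linear relations among utilities that share an outcome history. It also permits an additive term that is affine in a fixed number of common parameters, such as importance weights.

**Markov Decision Processes.** A process with $K$ stages and history dependent strategies unfolds into such a tree. For fixed $K$, this changes $\log n$ only by a constant factor. In an inventory model, for instance, $\nu$ is the demand history and the state is the stock level. The parameter $\rho_\nu$ may hold the prices that prevail after that history, and $\sigma$ a holding cost.

A2 does not cover an unbounded number of parameters shared by different outcome histories.

**Example 1.** Suppose there is one stage, with three actions whose rewards are $\rho$, $-\rho$ and $-0.01$, where $\rho\in[-1,1]$. Their regrets are $2$, $2$ and $1.01$. The third action is optimal for no value of $\rho$. Eliminating all such strategies can therefore nearly double the regret, which is why our lists are organized by profiles.

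## 3. The Long Horizon Case

We now allow $K$ to be arbitrary and fix only the number of chance moves. We add:

**A3.** $N=0$. At each node with exactly one child, the rewards of the pairs $e$ vary independently over intervals $[LB(e),UB(e)]$.

**Proposition 2.** *Assume A1–A3, and fix $q\ge0$ and $\varepsilon\in(0,1]$. A strategy $x$ with $R(x)\le(1+\varepsilon)R^*$ can be computed deterministically in time $\exp(O((\log n)^{q+4}))\,\mathrm{poly}(L)$.*

The argument rests on the following fact. Perturbations of bounded total size produce few essentially different distance functions, however long the paths are.

**Lemma 4.** *Consider an acyclic network with at most $n+1$ vertices, real arc lengths $b$, and a sink reachable from every vertex. Let $D_z(v)$ be the distance from $v$ to the sink under the lengths $b+z$. For $M>0$ and $0<\theta<1$, the functions $D_z$ with $\|z\|_1\le M$ can be divided into $\exp(O(\theta^{-2}\log(n/\theta)))$ classes of diameter at most $\theta M$ in the supremum norm.*

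**Proof.** Scale so that $M=1$, and put $\gamma=\theta/5$. We give a short description that determines each $D_z(v)$ up to an interval of length $5\gamma$.

*Negative perturbations.* Take a shortest path tree into the sink under $b+z$. Call $\max\{-z(e),0\}$ the *deficit* of arc $e$. Mark the sink and the tail of every tree arc of deficit at least $\gamma/2$. Then scan the vertices in topological order. Mark $v$ if some tree path of currently unmarked vertices ends at $v$ and has deficit at least $\gamma/2$.

The paths responsible for these last marks are arc disjoint, since a later path sharing an arc with an earlier one would pass through its marked end. Thus at most $1+4/\gamma$ vertices are marked. Moreover, the tree path from any vertex to its first marked vertex has deficit less than $\gamma$.

For each marked $v$ other than the sink, round $D_z(v)-D_0(v)\in[-1,1]$ up to a multiple of $\gamma$. Add an unperturbed arc from $v$ to the sink, of length $D_0(v)$ plus the rounded value. These arcs take $O(\gamma^{-1}\log(n/\gamma))$ bits to describe.

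Let $D$ be the distance in the enlarged network under $b+z^+$, where $z^+=\max\{z,0\}$. No added arc is shorter than the true distance, so $D\ge D_z$. Following the tree to the first marked vertex shows that $D\le D_z+2\gamma$. It remains to describe $D$ to within $3\gamma$.

*Nonnegative perturbations.* Work in the enlarged network, and write $z$ for $z^+$. Reduce the lengths by the unperturbed distances, which are known. Then $b\ge0$ and $0\le D\le1$.

We maintain a vertex set $A$, initially the sink, with estimates satisfying $\max\{0,D-2\gamma\}\le\tilde D\le D$ on $A$. Let $J(v)$ be the minimum of $b(\pi)+\tilde D(a)$ over paths $\pi$ from $v$ that end at their first vertex $a$ in $A$. Truncating a shortest path shows that $J\le D$.

Suppose $J(v)<D(v)-3\gamma$ for some $v$. Let $\pi$ be the lexicographically first path attaining $J(v)$. Since

$$D(v)\le b(\pi)+z(\pi)+D(a)\le J(v)+z(\pi)+2\gamma,$$

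we have $z(\pi)>\gamma$. Add the vertices of $\pi$ to $A$. All arcs of $\pi$ had their tails outside $A$, so successive paths are arc disjoint. There are thus at most $1/\gamma$ rounds.

The path $\pi=(v_0,v_1,\dots)$ is determined by $v$ and the earlier data. To supply its estimates, let $U_k$ be the $(b+z)$-length of its part from $v_0$ to $v_k$. Because $b(\pi)\le J(v)\le1$, both $U_k$ and $U_k+D(v_k)$ are nondecreasing sequences in $[0,3]$. Round the first up and the second down to multiples of $\gamma$. At each new vertex, let $\tilde D$ be the positive part of the second rounded value minus the first. This estimate has the required accuracy.

Each rounded sequence is specified by $O(1/\gamma)$ positions, so a round takes $O(\gamma^{-1}\log n)$ bits. On termination, $D-3\gamma\le J\le D$. ∎

A *chain* is a sequence of consecutive nodes, each having exactly one child.

**Lemma 5.** *Assume A3 and fix $\delta\in(0,1)$. Suppose the node just below a chain has an $\eta$-complete list of $\Lambda$ members. Then an $(\eta+\delta)$-complete list at the top of the chain, with $\Lambda\exp(O(\log^3n))$ members, can be computed in time $\Lambda\exp(O(\log^4n))\,\mathrm{poly}(L)$.*

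**Proof.** Let $I$ be a subchain and $x'$ a substrategy at the node just below it. Let $\xi$ be a sequence of pairs through $I$ that leads to the initial state of $x'$. Put $w=UB-LB$. On $I$ we have

$$\phi(e,e')=UB(e')-LB(e)-w(e')\mathbf 1[e'=e],\qquad d(e,e')=(w(e)+w(e'))\mathbf 1[e'\ne e].$$

Form a network whose vertices are the states at the nodes of $I$, the states at the next node, and a sink. Each pair $e$ is an arc of length $b(e)=-UB(e)+w(e)\mathbf 1[e\in x^0]$. Each final state $j$ has an arc of length $-m_{x'}(j)$ to the sink. By (1),

$$m_{\xi x'}(j)=-\sum_{e\in\xi}LB(e)-D_z(j),\qquad z(e)=w(e)\big(\mathbf 1[e\in\xi]-\mathbf 1[e\in x^0]\big).\tag{5}$$

Lemma 1 gives $\|z\|_1\le\mu(\xi)$.

Put $\theta=\delta/\lceil\log_2n\rceil$. We define a list $\mathcal E(I,x')$ of such sequences recursively. If $I$ has one node, list all possibilities. Otherwise:

1. Split $I$ into an upper half $I_1$ and a lower half $I_2$.
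2. Form all $\xi_1\xi_2$ of mass at most $2n$ with $\xi_2\in\mathcal E(I_2,x')$ and $\xi_1\in\mathcal E(I_1,\xi_2x')$.
3. Group these sequences by initial state and by mass $M$. Scan each group in increasing order of $-\sum LB(e)$. Keep a sequence unless its $D_z$ is within $\theta M$ of that of a sequence already kept in the group.

By Lemma 4, each list has $\exp(O(\log^3n))$ members. The recursion has depth $O(\log n)$, so it takes time $\exp(O(\log^4n))\,\mathrm{poly}(L)$.

We claim that every $\xi$ of mass at most $2n$ has a listed $\xi'$, with the same initial state and mass, such that

$$m_{\xi'x'}\le m_{\xi x'}+\theta\lceil\log_2|I|\rceil\,\mu(\xi).$$

To see this, use induction to replace first the lower half of $\xi$ and then its upper half. The recursion (1) is monotone and, along a chain, commutes with the addition of constants. The two errors therefore add, and total at most $\theta(\lceil\log_2|I|\rceil-1)\mu(\xi)$. By (5), elimination in Step 3 costs at most a further $\theta\mu(\xi)$.

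Finally, extend each member of the given list through the whole chain. For any substrategy of mass at most $2n$, first replace its part below the chain by a list member, and then apply the claim. This proves $(\eta+\delta)$-completeness. ∎

**Proof of Proposition 2.** In Step 2 of the procedure of Section 1, use Lemma 3 at nodes with several children and Lemma 5 on maximal chains. Take $\delta=\eta/(2q+1)$. A path from the root meets at most $q$ such nodes and $q+1$ chains, so the list at the root is $\eta$-complete.

A chain adds $O(\log^3n)$ to the bound on the logarithm of the list size, and a chance move multiplies it by $O(\log n)$. All lists therefore have $\exp(O((\log n)^{q+3}))$ members. The time bound follows from the two lemmas, and the rest of the proof of Proposition 1 is unchanged. ∎

## 4. Lower Bounds

We first recall why the factor 2 is easy when $\mathcal P$ is symmetric about a known center. Let $\bar x$ be optimal at the center, let $x^*$ have least regret, and let $\zeta'$ be the reflection of $\zeta\in\mathcal P$. Then

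$$f_{x^*}(\zeta)-f_{\bar x}(\zeta)\le f_{\bar x}(\zeta')-f_{x^*}(\zeta')\le R^*,$$

so $R(\bar x)\le2R^*$. This applies to every instance constructed below.

We use the exponential time hypothesis (ETH) in the following form: 3-satisfiability with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi and Zane 2001). Say that an algorithm has *exponent $t$* if it runs in time $\exp(O((\log n)^t))\,\mathrm{poly}(L)$.

**Proposition 3.** *Assume ETH, and fix $\varepsilon\in(0,1)$. Consider deterministic algorithms that return a strategy of regret at most $(2-\varepsilon)R^*$ on programs satisfying A1 and A2 with $N=0$.*

*(a) For each $K\ge2$, there is no such algorithm of exponent less than $K$ for programs with $K$ stages in which every $P_\nu$ is a box.*

*(b) For each $q\ge2$, there is none of exponent less than $q$ for programs with $q$ chance moves in which all rewards lie in independent intervals.*

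*(c) There is none of any exponent for deterministic programs of unbounded horizon with one scalar interval parameter per stage.*

We need one published result. A *label cover* instance consists of a bipartite graph, a finite set of labels, and a set of acceptable label pairs for each edge.

> (Moshkovitz and Raz 2010.) For every fixed $\gamma>0$, a 3-satisfiability formula with $M$ clauses can be transformed in polynomial time into a label cover instance with $M^{1+o(1)}$ vertices and edges, whose number of labels depends only on $\gamma$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.

In our construction, one kind of strategy spreads an encoded labeling over the leaves of the scenario tree. The other kind argues, level by level, that some edge is violated.

**Parameters.** Fix $K\ge2$ and an integer $h\ge2K/\varepsilon$. Put $\ell_k=(2h)^{K-1-k}$ for $0\le k\le K-1$. Take a label cover instance with $\gamma=1/(2\ell_0^2)$.

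Identify its vertices with distinct elements of $[p]^K$, where $[p]=\{1,\dots,p\}$ and $2\le p\le M^{1/K+o(1)}$. Let $\mathbf F$ be a prime field of size $O(p)$ that contains the labels and has $|\mathbf F|\ge\ell_0^2p$. We regard $\pi\in\mathbf F^p$ as the polynomial $\pi(z)=\sum_j\pi_jz^{j-1}$. For a family $W=(W_z)_{z\in\mathbf F}$ of subsets of $\mathbf F$, let

$$\operatorname{Dec}(W)=\{\pi\in\mathbf F^p:\ \pi(z)\in W_z\text{ for at least }|\mathbf F|/h\text{ values of }z\}.$$

The following is a standard list recovery bound.

**Lemma 6.** *If $k<K-1$ and $|W_z|\le\ell_{k+1}$ for all $z$, then $|\operatorname{Dec}(W)|<\ell_k$.*

**Proof.** There are at most $\ell_{k+1}|\mathbf F|$ points $(z,t)$ with $t\in W_z$. Each member of $\operatorname{Dec}(W)$ passes through at least $|\mathbf F|/h$ of them, and two members share fewer than $p$. A set of $\ell_k$ members would cover at least

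$$\ell_k|\mathbf F|/h-\ell_k^2p/2\ge(2\ell_{k+1}-\tfrac12)|\mathbf F|$$

points, which is impossible. ∎

**The program.** The nodes at level $k$ are the elements of $\mathbf F^k$, for $0\le k\le K-1$. All outcomes are equally likely.

A *claim* at level $k$ is a pair $(\alpha,B)$ with $\alpha\in[p]^{K-k}$, $B\subseteq\mathbf F$ and $|B|\le\ell_k$. For $k<K-1$, a *justification* of the claim $((j,\alpha),B)$ is a family $W$ such that $|W_z|\le\ell_{k+1}$ for all $z$, and $\pi_j\in B$ for all $\pi\in\operatorname{Dec}(W)$. It passes the claim $(\alpha,W_z)$ to the child reached by outcome $z$. The family of empty sets justifies every claim.

The action at the root determines the kind of strategy.

- A *proposer* makes no further choice before the leaves. At each leaf it selects any symbol $a\in\mathbf F^p\cup\{\bot\}$.
- A *challenger* selects, at the root, an edge $(u,v)$ and claims $(u,B)$ and $(v,B')$ such that $B\times B'$ contains no acceptable pair. At each nonleaf node, including the root, it selects a justification for each of its two claims. Its next state is the pair of claims passed on. At a leaf with claims $(j,B)$ and $(j',B')$, it selects either $\bot$ or a symbol $a\in\mathbf F^p$ with $a_j\in B$ and $a_{j'}\in B'$.

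Assign to the symbols distinct rows $H_a$ of a Hadamard matrix of order $J\le2(|\mathbf F|^p+1)$. Rewards occur only at the leaves, where $P_\nu=[-1,1]^J$. Before weighting by the probability of the leaf, symbol $a$ earns $H_a\cdot\rho_\nu/J$ for a proposer and $-H_a\cdot\rho_\nu/J$ for a challenger.

Call two leaf choices *opposed* if a proposer and a challenger select the same symbol. The rows $H_a$ are orthogonal sign vectors. Hence the unweighted value of $\phi$ is 2 for opposed choices, and at most 1 for all others.

A claim has at most $(|\mathbf F|+1)^{\ell_0|\mathbf F|}$ justifications. The size, input length and construction time of the program are therefore at most

$$2^{O(p\log p)}\le\exp\big(M^{1/K+o(1)}\big).\tag{6}$$

**Lemma 7.** *If the formula is unsatisfiable, every strategy has regret 2. If it is satisfiable, then $R^*\le1+\varepsilon/2$.*

**Proof.** Every challenger has regret 2, since a proposer can copy its symbols.

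Suppose the formula is unsatisfiable, and fix a proposer. We define sets $B_\nu(\alpha)$ from the leaves upward. At a leaf with symbol $a$, let $B_\nu(j)=\{a_j\}$, or the empty set if $a=\bot$. At any other node, let

$$B_\nu(j,\alpha)=\{\pi_j:\ \pi\in\operatorname{Dec}((B_{\nu z}(\alpha))_{z\in\mathbf F})\}.$$

By Lemma 6, the sets at level $k$ have at most $\ell_k$ elements.

Consider the sets at the root. If those of every edge contained an acceptable pair, then drawing labels uniformly from them would satisfy an expected fraction at least $1/\ell_0^2>\gamma$ of the edges. So the sets of some edge contain no acceptable pair.

A challenger can select this edge and these two sets. At each node $\nu$, it justifies the claim $((j,\alpha),B_\nu(j,\alpha))$ by the family $(B_{\nu z}(\alpha))_z$. At every leaf, it is then allowed to select the proposer's symbol. All leaves are opposed, so the proposer has regret 2.

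Now suppose the formula is satisfiable. Let the root carry a table $T:[p]^K\to\mathbf F$ that extends a labeling satisfying all edges. Define tables at the other nodes by

$$T_{\nu z}(\alpha)=\pi^{\nu,\alpha}(z),\qquad\pi^{\nu,\alpha}=(T_\nu(1,\alpha),\dots,T_\nu(p,\alpha)).$$

The table at a leaf is an element of $\mathbf F^p$. Let $x$ be the proposer that selects it.

Call a claim $(\alpha,B)$ at $\nu$ *false* if $T_\nu(\alpha)\notin B$. Every challenger starts with at least one false claim, because the labeling satisfies its edge. If $W$ justifies a false claim $((j,\alpha),B)$ at $\nu$, then $\pi^{\nu,\alpha}\notin\operatorname{Dec}(W)$. The claim passed on is therefore false for all but a fraction $1/h$ of the outcomes.

With probability at least $1-(K-1)/h$, the challenger thus holds a false claim at the leaf, and cannot select the symbol of $x$. The regret of $x$ against any challenger is at most $1+(K-1)/h\le1+\varepsilon/2$. Against any proposer it is at most 1. ∎

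**Proof of Proposition 3.** Since $(2-\varepsilon)(1+\varepsilon/2)<2$, Lemma 7 shows that the formula is satisfiable exactly when the returned strategy has regret below 2. This can be checked by (1).

(a) By (6), an algorithm of exponent $t<K$ would decide satisfiability in time $\exp(M^{\max\{t,1\}/K+o(1)})=2^{o(M)}$.

(b) Take the program with $K=q$, and remove its rewards. After each leaf, add a chance move that selects one of the $J$ coordinates uniformly. Each new leaf has two states, $+$ and $-$, with one action each. The state reached is the sign of the selected coordinate of $H_a$ for a proposer, and of $-H_a$ for a challenger. Before weighting, the two rewards lie independently in $[-1,1]$.

At a new leaf, the unweighted value of $\phi$ is 2 if the states differ and 0 otherwise. Averaging over the coordinates recovers the former $\phi$, so all regrets are unchanged. There are $q$ chance moves, and (6) still holds. The argument of (a) applies.

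(c) Visit the nodes of the program in (b) in depth-first order, one per stage. Let the state record the pairs selected at the ancestors of the current node. At a leaf, let the reward be $\pm\rho_\nu$ times the probability of that leaf, according to its state, with $\rho_\nu\in[-1,1]$.

This deterministic program has the same strategies and the same regrets. For fixed $K$, its size is polynomial in the former size, so (6) holds again. Given an algorithm of exponent $t$, choosing $K>\max\{t,1\}$ contradicts ETH. ∎

## 5. Conclusions

Under A1 and A2, with a common parameter of fixed dimension, minimax regret over a fixed number $K$ of stages can be approximated within any fixed factor above 1 with exponent $K$. Under ETH, this exponent is exact for every $K\ge2$. For boxes, the change in difficulty occurs precisely at the factor 2: that factor takes polynomial time, and every smaller fixed factor has exponent $K$.

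Under A3, the horizon may be arbitrary. The exponent is then at most $q+4$ and, under ETH for $q\ge2$, at least $q$.

The constants in our procedure are large, and we make no claim of practical efficiency. We have not determined the exact exponent under A3, nor the best dependence on $\varepsilon$.
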